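\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\phi}{\varphi}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\Int}{\mathit{int}}
\newcommand{\Cl}{\mathit{cl}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ELK}{\mathsf{EL}_{K,\Box}}
\newcommand{\EL}{\mathsf{EL}_{K,\Box,B}}
\newcommand{\SEL}{\mathsf{SEL}_{K,\Box,B}}
\newcommand{\KD}{\mathsf{KD45}_{B}}

\title{A Truth-Table Completeness Proof for\\ Knowledge, Knowability, and Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bjorndahl and \"Ozg\"un axiomatize the single-agent logic of knowledge, knowability, and belief on topological subset spaces, where a proposition is believed when its interior is dense in the epistemic range. We give a short, self-contained proof of their theorem that the provable formulas are exactly the valid ones. Given a consistent formula, we choose a smallest set of truth-table rows such that the agent can, consistently with that formula, know that the actual row is among them. These rows are the points of a finite model. The argument uses no maximal consistent sets, no translation between languages, and no earlier completeness theorem. The same choice also proves their completeness theorems for the belief fragment and for the four weaker systems that they interpret with a doxastic range.
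\end{abstract}

\section{Introduction}

A completeness proof for an epistemic logic has to say what the possible worlds are. The customary answer is that they are maximal consistent sets of formulas. One must then extend consistent sets to maximal ones, and show that every failure of knowledge is witnessed by some world. For the logics considered here a cheaper answer is available: the worlds can be rows of one finite truth table, chosen so that the witnesses are present automatically.

These logics descend from Stalnaker's analysis of belief in terms of knowledge \cite{stalnaker}. Bjorndahl and \"Ozg\"un \cite{BO} refine that analysis by separating what an agent knows from what she could come to know. In their semantics the former is truth throughout an open set, the \emph{epistemic range}, and the latter is topological interior. Belief is truth on a dense open part of the range, as in the work of Baltag, Bezhanishvili, \"Ozg\"un, and Smets \cite{BBOS}. The main theorem of \cite{BO} is that a trimodal system $\SEL$ is sound and complete for this interpretation. Companion theorems treat the belief fragment and several weaker systems.

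The existing proof has two stages. Belief is first eliminated by means of the provable equivalence $B\phi\leftrightarrow K\Diamond\Box\phi$. One then invokes Bjorndahl's completeness theorem for the remaining two modalities, which is proved with a canonical model \cite{bjorndahl}. The companion theorems receive separate arguments in the full paper \cite{BOfull}, by way of relational models, a further canonical model, and a further translation. Recent work on related topological logics of evidence also proceeds through canonical models \cite{budget,sedlar}.

We replace these constructions by one finite minimization. Suppose that $\phi$ is consistent, and fix a suitable truth table. Among the formulas $\kappa$ of that table for which $\phi\land K\kappa$ is consistent, take one that is true in the fewest rows. Informally, the agent is assumed to know as much as $\phi$ permits. Whatever holds in all of these rows is then known. Whatever fails in one of them is provably not known, since knowing it would allow that row to be discarded. We topologize the rows by the columns that begin with $\Box$, and each modality is then checked in a few lines. No result from the works cited is assumed.

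Section~\ref{sec:syn} recalls the systems and their semantics and deals with soundness. Section~\ref{sec:strong} proves the main theorem and the theorem on the belief fragment. Section~\ref{sec:weak} reuses the same construction for the weaker systems. Section~\ref{sec:dis} compares the argument with earlier ones and records the ideas it borrows.

\section{Syntax and Semantics}\label{sec:syn}

All of the systems and semantics in this paper are those of \cite{BO}. The language $\cL_{K,\Box,B}$ is given by
\[
\phi ::= p \mid \lnot\phi \mid \phi\land\phi \mid K\phi \mid \Box\phi \mid B\phi,
\]
with $p$ ranging over a countable set of primitive propositions. The modalities stand for knowledge, knowability, and belief, in that order. The other Boolean connectives are abbreviations, $\Diamond$ is $\lnot\Box\lnot$, and $\cL_B$ is the fragment whose only modality is $B$.

\subsection{The axiom systems}

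\begin{table}[htp]
\centering
\begin{tabular}{ll@{\qquad\qquad}ll}
\toprule
(K$_\star$) & $\star(\phi\to\psi)\to(\star\phi\to\star\psi)$ & (KI) & $K\phi\to\Box\phi$\\
(D$_\star$) & $\star\phi\to\lnot{\star}\lnot\phi$ & (sPI) & $B\phi\to KB\phi$\\
(T$_\star$) & $\star\phi\to\phi$ & (KB) & $K\phi\to B\phi$\\
(4$_\star$) & $\star\phi\to{\star}{\star}\phi$ & (RB) & $B\phi\to B\Box\phi$\\
(5$_\star$) & $\lnot{\star}\phi\to{\star}\lnot{\star}\phi$ & (wF) & $B\phi\to\Diamond\phi$\\
(Nec$_\star$) & from $\phi$ infer $\star\phi$ & (CB) & $B(\Box\phi\lor\Box\lnot\Box\phi)$\\
\bottomrule
\end{tabular}
\caption{Principles for a single modality $\star$, and principles of interaction}\label{tbl:ax}
\end{table}

Every system contains all instances of propositional tautologies and has modus ponens as a rule. In the notation of Table~\ref{tbl:ax}, the logic of knowledge and knowability $\ELK$ adds (K$_\star$), (T$_\star$), (4$_\star$), and (Nec$_\star$) for $\star\in\{K,\Box\}$, together with (5$_K$) and (KI). Put
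\begin{align*}
\EL &= \ELK+\text{(K$_B$)}+\text{(sPI)}+\text{(KB)}+\text{(RB)},\\
\SEL &= \EL+\text{(wF)}+\text{(CB)}.
\end{align*}
We also consider the extensions of $\EL$ by just one of (D$_B$), (wF), and (CB). Finally, $\KD$ is the system in $\cL_B$ given by (K$_B$), (D$_B$), (4$_B$), (5$_B$), and (Nec$_B$).

A formula is \textbf{consistent} in a system if its negation is not a theorem. Since (Nec$_B$) follows from (Nec$_K$) and (KB), each modality of each of these systems is normal. In particular, it preserves provable implications and commutes with finite conjunctions.

\subsection{Topological subset models}

A \textbf{topological subset model} $(X,\cT,v)$ is a nonempty topological space with a set $v(p)\subseteq X$ for each primitive proposition $p$. We write $\Int$ and $\Cl$ for interior and closure, and say that $A$ is \textbf{dense in} $U$ if $U\subseteq\Cl(A)$. Formulas are evaluated at \textbf{epistemic scenarios} $(x,U)$, where $x\in U\in\cT$.

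No modality changes $U$. We may therefore fix $U$ and define the set $\val{\phi}\subseteq U$ of points at which $\phi$ is true:
\begin{gather*}
\val{p}=v(p)\cap U,\qquad \val{\lnot\phi}=U\setminus\val{\phi},\qquad
\val{\phi\land\psi}=\val{\phi}\cap\val{\psi},\qquad \val{\Box\phi}=\Int(\val{\phi}),\\
\val{K\phi}=\begin{cases}U&\text{if }\val{\phi}=U,\\ \emptyset&\text{otherwise,}\end{cases}
\qquad\qquad
\val{B\phi}=\begin{cases}U&\text{if }\val{\phi}\in\cF,\\ \emptyset&\text{otherwise.}\end{cases}
\end{gather*}
Here $\cF$ is the family of believed subsets of $U$. For an open set $V\subseteq U$, let
\[
\cD_V=\{A\subseteq U : V\subseteq\Cl(\Int(A))\}.
\]
The principal semantics takes $\cF=\cD_U$; other choices appear in Section~\ref{sec:weak}. A formula is \textbf{valid} if it is true at every scenario of every model.

Call $\cF$ \textbf{admissible} if it contains $U$ and is closed under binary intersections, supersets within $U$, and interiors. Each $\cD_V$ is admissible. Only intersections need comment: $A\in\cD_V$ means that $\Int(A)$ meets every nonempty open $G\subseteq V$. If $A,A'\in\cD_V$, then $G\cap\Int(A)$ is again a nonempty open subset of $V$, so it meets $\Int(A')$. Note also that $\cD_V$ contains every open subset of $U$ that is dense in $U$.

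One verification covers the soundness of all the trimodal systems.

\begin{lemma}\label{lem:sound}
If $\cF$ is admissible, then $\val{\phi}=U$ for every theorem $\phi$ of $\EL$. This remains true after adding any of the following schemes, under the corresponding conditions:
\begin{itemize}
\item \emph{(D$_B$)}, if $\emptyset\notin\cF$;
\item \emph{(wF)}, if every member of $\cF$ is dense in $U$;
\item \emph{(CB)}, if $\cF$ contains every open subset of $U$ that is dense in $U$.
\end{itemize}
\end{lemma}

\begin{proof}
The rules preserve the property $\val{\phi}=U$, because $\Int(U)=U$; the same equality gives (KI). The schemes for $K$ hold because $K$ quantifies over all of $U$, and those for $\Box$ are the laws of the interior operator. Scheme (sPI) holds because $\val{B\phi}$ is $U$ or $\emptyset$. Schemes (KB), (K$_B$), and (RB) follow from the closure conditions on $\cF$.

If $\emptyset\notin\cF$, then $\cF$ has no two disjoint members, which gives (D$_B$). Since $U$ is open, $\val{\Diamond\phi}=U\cap\Cl(\val{\phi})$, which gives the claim about (wF). For (CB), put $O=\Int(\val{\phi})$. Then $\val{\Box\phi\lor\Box\lnot\Box\phi}=O\cup(U\setminus\Cl(O))$, and this set is open and dense in $U$.
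\end{proof}

\section{Completeness by Truth Tables}\label{sec:strong}

To prove completeness we must satisfy a given consistent formula $\phi$. Let $\Sigma$ be a finite set of formulas that contains $\phi$ and is closed under subformulas. The \textbf{columns} are the members of $\Sigma$ that are primitive propositions or begin with $K$, $\Box$, or $B$. A \textbf{row} is an arbitrary assignment of truth values to the columns, and a \textbf{$\Sigma$-formula} is a Boolean combination of columns. Thus every member of $\Sigma$ is a $\Sigma$-formula, and every $\Sigma$-formula has a truth value in each row. One that is true in all rows is an instance of a tautology. An empty conjunction is understood as $\phi\to\phi$.

The following observation does the work usually done by Lindenbaum's lemma and the existence lemma.

\begin{lemma}\label{lem:min}
Let $\phi$ be consistent in one of the systems above, and let $\star$ be a modality of that system. There are a consistent formula $\theta$ with $\vdash\theta\to\phi$ and a set $R$ of rows such that, for every $\Sigma$-formula $\alpha$,
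\[
\vdash\theta\to{\star}\alpha\ \text{ if $\alpha$ is true throughout $R$},
\qquad
\vdash\theta\to\lnot{\star}\alpha\ \text{ otherwise}.
\]
\end{lemma}

\begin{proof}
Consider the $\Sigma$-formulas $\kappa$ for which $\phi\land{\star}\kappa$ is consistent; $\phi\to\phi$ is one. Choose such a $\kappa$ that is true in the fewest rows, let $R$ be the set of those rows, and put $\theta=\phi\land{\star}\kappa$. If $\alpha$ is true throughout $R$, then $\vdash\kappa\to\alpha$, so $\vdash\theta\to{\star}\alpha$. If not, then $\kappa\land\alpha$ is true in fewer rows than $\kappa$. Hence $\phi\land{\star}(\kappa\land\alpha)$ is inconsistent, and this formula is equivalent to $\theta\land{\star}\alpha$.
\end{proof}

\subsection{The finite model}\label{sec:model}

Work in $\EL$ or any of its extensions above. Apply Lemma~\ref{lem:min} with $\star=K$, and call the resulting set of rows $X$. For a $\Sigma$-formula $\alpha$, let $|\alpha|$ be the set of rows in $X$ where $\alpha$ is true. Let $\cT$ be the topology on $X$ generated by the sets $|\Box\psi|$ with $\Box\psi\in\Sigma$. Put $v(p)=|p|$ for $p\in\Sigma$, and $v(p)=\emptyset$ otherwise. This is the whole construction.

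For an arbitrary formula $\chi$, write $\Vdash\chi$ to mean $\vdash\theta\to K\chi$. The formulas with this property include the theorems, by (Nec$_K$). They are closed under modus ponens, by (K$_K$), and under prefixing $K$, by (4$_K$). By (KI) and (KB) they are then also closed under prefixing $\Box$ and $B$. So all the axioms and rules may be used under $\Vdash$. Moreover, since $\theta$ is consistent, Lemma~\ref{lem:min} gives
\begin{equation}\label{eq:key}
\Vdash\alpha \quad\text{iff}\quad |\alpha|=X
\qquad\text{for every $\Sigma$-formula $\alpha$.}
\end{equation}
In particular, $\Vdash\alpha\to\alpha'$ iff $|\alpha|\subseteq|\alpha'|$.

\begin{lemma}\label{lem:model}
The construction has the following properties.
\begin{enumerate}
\item[(a)] $|\phi|\neq\emptyset$.
\item[(b)] If $\rho\in\Sigma$ has the form $K\psi$ or $B\psi$, then $|\rho|$ is $X$ or $\emptyset$.
\item[(c)] If $K\psi\in\Sigma$, then $|K\psi|=X$ iff $|\psi|=X$.
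\item[(d)] If $\Box\psi\in\Sigma$, then $|\Box\psi|=\Int(|\psi|)$. Hence, if $\Diamond\Box\psi\in\Sigma$, then $|\Diamond\Box\psi|=\Cl(\Int(|\psi|))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise $\Vdash\lnot\phi$, so by (T$_K$) the consistent formula $\theta$ implies $\lnot\phi$ as well as $\phi$.

(b) Suppose $|\rho|\neq X$. Lemma~\ref{lem:min} gives $\vdash\theta\to\lnot K\rho$, so $\Vdash\lnot K\rho$ by (5$_K$). But $\rho\to K\rho$ is an instance of (4$_K$) or (sPI). Hence $\Vdash\lnot\rho$, that is, $|\rho|=\emptyset$.

(c) We have $\Vdash K\psi$ iff $\Vdash\psi$; apply \eqref{eq:key}.

(d) The set $|\Box\psi|$ is open, and it lies in $|\psi|$ by (T$_\Box$). Conversely, a basic open set has the form $|\gamma|$, where $\gamma$ is a conjunction of columns beginning with $\Box$. By (4$_\Box$) we have $\vdash\gamma\to\Box\gamma$. If $|\gamma|\subseteq|\psi|$, then $\Vdash\gamma\to\psi$, so $\Vdash\Box\gamma\to\Box\psi$, so $\Vdash\gamma\to\Box\psi$. Thus $|\gamma|\subseteq|\Box\psi|$.
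\end{proof}

It remains to match the columns that begin with $B$ to the intended family of believed sets.

\begin{lemma}\label{lem:truth}
Take $U=X$, and interpret belief by a family $\cF$ such that, for each subformula $B\psi$ of $\phi$,
\[
\Vdash B\psi\quad\text{iff}\quad|\psi|\in\cF.
\]
Then $\val{\phi}\neq\emptyset$.
\end{lemma}

\begin{proof}
By induction, $\val{\chi}=|\chi|$ for all subformulas $\chi$ of $\phi$. The primitive and Boolean cases hold by definition. The case of $K$ is Lemma~\ref{lem:model}(b) and (c), and the case of $\Box$ is (d). The case of $B$ follows from (b), \eqref{eq:key}, and the hypothesis. Now apply (a).
\end{proof}

\subsection{The main theorem}

We can now prove \cite[Theorem 5]{BO}, with a bound on the size of the model.

\begin{theorem}\label{thm:main}
A formula of $\cL_{K,\Box,B}$ is a theorem of $\SEL$ if and only if it is valid on topological subset models under the principal semantics. Every $\SEL$-consistent formula with $n$ subformulas is satisfied in a model with at most $2^{3n}$ points.
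\end{theorem}

\begin{proof}
The family $\cD_U$ is admissible and meets the conditions of Lemma~\ref{lem:sound} for (wF) and (CB), so the system is sound.

Let $\phi$ be consistent. Let $\Sigma$ consist of the subformulas of $\phi$ together with those of $\Diamond\Box\psi$, for each subformula $B\psi$ of $\phi$, and form the model of Section~\ref{sec:model}. For such a $\psi$, Lemma~\ref{lem:model}(d) and \eqref{eq:key} show that $|\psi|\in\cD_X$ iff $\Vdash\Diamond\Box\psi$. By Lemma~\ref{lem:truth} it suffices to check that
\[
\Vdash B\psi\quad\text{iff}\quad\Vdash\Diamond\Box\psi.
\]
If $\Vdash B\psi$, then $\Vdash B\Box\psi$ by (RB), and $\Vdash\Diamond\Box\psi$ by (wF). Conversely, suppose $\Vdash\lnot\Box\lnot\Box\psi$. Then $\Vdash(\Box\psi\lor\Box\lnot\Box\psi)\to\psi$ by (T$_\Box$). Prefixing $B$ and using (K$_B$) and (CB) gives $\Vdash B\psi$.

Thus every consistent formula is satisfiable, and so every valid formula is provable. For the bound, each subformula $B\psi$ adds at most the two columns $\Box\psi$ and $\Box\lnot\Box\psi$, so there are at most $3n$ columns.
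\end{proof}

Both ingredients of the original proof can now be read off. The scheme $B\phi\leftrightarrow K\Diamond\Box\phi$ is valid, and is therefore provable in $\SEL$. Deleting every mention of $B$ from Lemmas~\ref{lem:sound}--\ref{lem:truth} proves Bjorndahl's soundness and completeness theorem for $\ELK$.

\subsection{The belief fragment}

To obtain \cite[Theorem 7]{BO}, we let the agent believe as much as possible. Three open sets are then enough.

\begin{theorem}\label{thm:kd}
A formula of $\cL_B$ is a theorem of $\KD$ if and only if it is valid on topological subset models under the principal semantics.
\end{theorem}

\begin{proof}
For soundness, (K$_B$), (Nec$_B$), and (D$_B$) hold because $\cD_U$ is admissible and, as $U\neq\emptyset$, does not contain $\emptyset$. Schemes (4$_B$) and (5$_B$) hold because $\val{B\phi}$ is $U$ or $\emptyset$, and $U\in\cD_U$.

Let $\phi$ be $\KD$-consistent, and let $\Sigma$ be its set of subformulas. Apply Lemma~\ref{lem:min} with $\star=B$ to get $\theta$ and a set of rows $V$. This set is nonempty, since otherwise $\theta$ would imply both $B\phi$ and $B\lnot\phi$, contrary to (D$_B$).

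For each $B\psi\in\Sigma$, take $B\psi$ if $\psi$ is true throughout $V$ and $\lnot B\psi$ if it is not. Let $\lambda$ be the conjunction of these formulas. Lemma~\ref{lem:min} gives $\vdash\theta\to\lambda$, so $\phi\land\lambda$ is consistent and hence true in some row $x$. By (4$_B$) and (5$_B$) we also have $\vdash\theta\to B\lambda$. Since $\theta$ is consistent, Lemma~\ref{lem:min} shows that $\lambda$ is true throughout $V$.

Give $X=V\cup\{x\}$ the topology $\{\emptyset,V,X\}$, and define $|\alpha|$ and $v$ on this set of rows as before. A subset of $X$ has dense interior exactly when it contains $V$. As $\lambda$ is true throughout $X$, for $B\psi\in\Sigma$ the set $|B\psi|$ is $X$ if $V\subseteq|\psi|$ and is empty otherwise. Taking $U=X$, induction gives $\val{\chi}=|\chi|$ for all $\chi\in\Sigma$. So $\phi$ is true at $(x,X)$.
\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:kd}, the theorems of $\SEL$ that lie in $\cL_B$ are exactly those of $\KD$.

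\section{The Weaker Systems}\label{sec:weak}

For systems lacking (wF) or (CB), formulas are evaluated at \textbf{epistemic-doxastic (e-d) scenarios} $(x,U,V)$. Here $(x,U)$ is an epistemic scenario and $V\subseteq U$ is an open set, the \textbf{doxastic range}. The \textbf{e-d semantics} uses the clauses of Section~\ref{sec:syn} with
\[
\cF=\{A : V\subseteq A\subseteq U\}.
\]
We therefore need a doxastic range inside the model of Section~\ref{sec:model}. Only finitely many beliefs are relevant to $\phi$, and the interior of their conjunction will serve.

Let $\phi$ be consistent in the system at hand, and let $\Psi$ be the set of $\psi$ such that $B\psi$ is a subformula of $\phi$. For each $S\subseteq\Psi$ fix a conjunction $\beta_S$ of its members, with $\beta_{\{\psi\}}=\psi$. Let $\Sigma$ consist of the subformulas of $\phi$ and of all the formulas $\Diamond\Box\beta_S$, and form the model of Section~\ref{sec:model}. Write $\beta$ for $\beta_S$ with $S=\{\psi\in\Psi : {}\Vdash B\psi\}$, and define the open set
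\[
V=|\Box\beta|.
\]
Since $B$ commutes with conjunctions, $\Vdash B\beta$. Hence $\Vdash B\Box\beta$ by (RB).

\begin{lemma}\label{lem:range}
For every $\Sigma$-formula $\alpha$, if $V\subseteq|\alpha|$ then $\Vdash B\alpha$. The converse holds when $\alpha\in\Psi$.
\end{lemma}

\begin{proof}
If $V\subseteq|\alpha|$, then $\Vdash\Box\beta\to\alpha$ by \eqref{eq:key}, so $\Vdash B\Box\beta\to B\alpha$, so $\Vdash B\alpha$. If $\alpha\in\Psi$ and $\Vdash B\alpha$, then $\alpha$ is a conjunct of $\beta$, so $V\subseteq|\beta|\subseteq|\alpha|$.
\end{proof}

This yields \cite[Theorems 8 and 9]{BO} together.

\begin{theorem}\label{thm:weak}
Under the e-d semantics on topological subset models:
\begin{enumerate}
\item[(a)] $\EL$ is sound and complete for all e-d scenarios;
\item[(b)] $\EL+\textup{(D$_B$)}$ is sound and complete for those with $V\neq\emptyset$;
\item[(c)] $\EL+\textup{(wF)}$ is sound and complete for those with $V$ dense in $U$.
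\end{enumerate}
\end{theorem}

\begin{proof}
The family $\cF$ is admissible because $V$ is open. It omits $\emptyset$ when $V\neq\emptyset$, and its members are dense in $U$ when $V$ is. So Lemma~\ref{lem:sound} gives soundness.

By Lemmas~\ref{lem:range} and~\ref{lem:truth}, a consistent $\phi$ is true at some scenario $(x,X,V)$, with $V$ as just defined. This proves (a). In case (b), if $V$ were empty, Lemma~\ref{lem:range} would give $\Vdash B\phi$ and $\Vdash B\lnot\phi$. By (D$_B$) we would then have $\Vdash\chi$ for all $\chi$, including $\lnot\phi$, contrary to Lemma~\ref{lem:model}(a). In case (c), $\Vdash B\Box\beta$ and (wF) give $\Vdash\Diamond\Box\beta$, so $\Cl(V)=|\Diamond\Box\beta|=X$.
\end{proof}

\subsection{Confident belief}

Scheme (CB) is treated in \cite{BO} by a variant of the e-d semantics, which we call the \textbf{almost-everywhere semantics}. Here $A\subseteq U$ is believed when $V\setminus A$ is nowhere dense, that is, when $\Int(\Cl(V\setminus A))=\emptyset$. This amounts to taking $\cF=\cD_V$, by the following elementary fact, which is also used in \cite{BOfull}.

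\begin{lemma}\label{lem:nd}
If $V$ is open, then $V\setminus A$ is nowhere dense iff $V\subseteq\Cl(\Int(A))$.
\end{lemma}

\begin{proof}
Let $C=X\setminus A$, and consider the open sets
\[
G=\Int(\Cl(V\cap C)),\qquad H=V\cap\Int(\Cl(C))=V\setminus\Cl(\Int(A)).
\]
We must show that $G$ is empty iff $H$ is. As $V$ is open, $V\cap\Cl(C)\subseteq\Cl(V\cap C)$, so $H\subseteq G$. Conversely, $G$ is an open subset of $\Cl(V)$, so if it is nonempty then it meets $V$; and $G\cap V\subseteq H$.
\end{proof}

The last result is \cite[Theorem 10]{BO}.

\begin{theorem}\label{thm:cb}
Under the almost-everywhere semantics on topological subset models, $\EL+\textup{(CB)}$ is sound and complete for all e-d scenarios, and $\SEL$ is sound and complete for those with $V=U$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nd}, the second claim restates Theorem~\ref{thm:main}. Soundness in the first claim is Lemma~\ref{lem:sound} applied to $\cD_V$.

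For completeness, let $\phi$ be consistent in $\EL+\textup{(CB)}$, and construct $X$ and $V$ as above. We verify the hypothesis of Lemma~\ref{lem:truth} for $\cD_V$. Let $\psi\in\Psi$. If $\Vdash B\psi$, then the open set $V$ lies in $|\psi|$ by Lemma~\ref{lem:range}, so $|\psi|\in\cD_V$. Conversely, if $|\psi|\in\cD_V$, then $V\subseteq|\Diamond\Box\psi|$, so $\Vdash B\Diamond\Box\psi$ by Lemma~\ref{lem:range}. By (T$_\Box$),
\[
\vdash(\Box\psi\lor\Box\lnot\Box\psi)\to(\Diamond\Box\psi\to\psi).
\]
Prefixing $B$ and using (K$_B$) and (CB), we conclude that $\Vdash B\psi$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:dis}

Each completeness theorem of \cite{BO} has been obtained from a single application of Lemma~\ref{lem:min}. The saving comes from choosing the epistemic range first, and choosing it as small as possible. The canonical model of \cite{bjorndahl} is built from all maximal consistent sets, grouped by what is known in them, and a separate extension argument is needed for each of $K$ and $\Box$. Restricting to one such group, as Sedl\'ar does in an intuitionistic setting \cite{sedlar}, still calls for both arguments. Here there is only one range, nothing is ever extended, and an inclusion between sets of rows becomes a provable implication through \eqref{eq:key}. The weaker systems require no new construction beyond naming the open set $|\Box\beta|$.

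Several ingredients have earlier sources. Proving completeness with finite descriptions in place of infinite theories goes back at least to Fine's normal forms \cite{fine} and to Kozen and Parikh \cite{KP}; see also Moss \cite{moss}. The formula $\theta$ of Lemma~\ref{lem:min} plays the role of a normal form of modal depth one over the columns, and minimization selects it without any need to develop a normal form theorem. Generating a topology from boxed formulas is the idea behind McKinsey's finite algebras \cite{mckinsey} and the canonical space of Aiello, van Benthem, and Bezhanishvili \cite{ABB}. The uses of (RB), (wF), and (CB) in Theorems~\ref{thm:main} and~\ref{thm:cb} condense the derivation in \cite[Proposition 3]{BO}. The space in Theorem~\ref{thm:kd} is a topological version of the familiar $\mathsf{KD45}$ frame in which all worlds see one cluster; such frames also underlie the proof in \cite{BOfull}.

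All of our models are finite, with a computable bound on their size, so the finite model property and decidability follow for each system without filtration. For belief as dense interior, results of this kind were already obtained in \cite{BBOS}. On the other hand, we have proved completeness for single formulas, which is the form stated in \cite{BO}. Canonical models also satisfy infinite consistent sets, and the finite construction given here does not address those.

\begin{thebibliography}{99}

\bibitem{ABB}
M.~Aiello, J.~van Benthem \& G.~Bezhanishvili (2003):
\emph{Reasoning about space: the modal way}.
Journal of Logic and Computation 13(6), pp.~889--920.

\bibitem{BBOS}
A.~Baltag, N.~Bezhanishvili, A.~\"Ozg\"un \& S.~Smets (2016):
\emph{Justified belief and the topology of evidence}.
In: Proc.\ of WoLLIC 2016, Springer, pp.~83--103.

\bibitem{bjorndahl}
A.~Bjorndahl:
\emph{Topological subset space models for public announcements}.
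arXiv:1302.4009.

\bibitem{BO}
A.~Bjorndahl \& A.~\"Ozg\"un (2017):
\emph{Logic and topology for knowledge, knowability, and belief (extended abstract)}.
In: Proc.\ of TARK 2017, EPTCS 251, pp.~88--101. arXiv:1707.09978.

\bibitem{BOfull}
A.~Bjorndahl \& A.~\"Ozg\"un (2020):
\emph{Logic and topology for knowledge, knowability, and belief}.
Review of Symbolic Logic 13(4), pp.~748--775. Preprint: arXiv:1612.02055.

\bibitem{fine}
K.~Fine (1975):
\emph{Normal forms in modal logic}.
Notre Dame Journal of Formal Logic 16(2), pp.~229--237.

\bibitem{KP}
D.~Kozen \& R.~Parikh (1981):
\emph{An elementary proof of the completeness of PDL}.
Theoretical Computer Science 14(1), pp.~113--118.

\bibitem{budget}
O.~Majer, K.~Manoorkar, W.~Poiger \& I.~Sedl\'ar (2026):
\emph{Knowledge on a budget}.
arXiv:2604.11245.

\bibitem{mckinsey}
J.~C.~C.~McKinsey (1941):
\emph{A solution of the decision problem for the Lewis systems S2 and S4, with an application to topology}.
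Journal of Symbolic Logic 6(4), pp.~117--134.

\bibitem{moss}
L.~S.~Moss (2007):
\emph{Finite models constructed from canonical formulas}.
Journal of Philosophical Logic 36(6), pp.~605--640.

\bibitem{sedlar}
I.~Sedl\'ar (2026):
\emph{Non-classical topological evidence logic}.
arXiv:2606.31888.

\bibitem{stalnaker}
R.~Stalnaker (2006):
\emph{On logics of knowledge and belief}.
Philosophical Studies 128(1), pp.~169--199.

\end{thebibliography}

\end{document}
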